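# Necklace Splitting and Random Walks under a Fixed Number of Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a mountain climbing theorem in $\mathbf R^d$. If vectors are laid out along an interval, then the empty set can be deformed into the whole interval through unions of at most $d+3$ subintervals, while the enclosed sum stays on the segment from zero to the total. This yields canonical paths that respect $d$ linear constraints, and we give two applications.

First, a random walk on the vertices of any polytope cut from the $n$-cube by $d$ hyperplanes, with coefficients of arbitrary size and sign, mixes in time $n^{O(d)}$. For fixed $d$ this gives a fully-polynomial randomized approximation scheme for the number of vertices. Second, in any graph with $n$ edges, the add/delete walk on the matchings that satisfy $d$ non-negative knapsack constraints mixes in time $n^{O(d)}$.

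## 1 Introduction

For a real $d\times n$ matrix $A$ and a vector $b\in\mathbf R^d$, consider the polytope

$$P=\{x\in[0,1]^n: Ax\le b\}.$$

When $A$ is non-negative, the 0-1 points of $P$ are the feasible solutions of a $d$-dimensional knapsack problem. Morris and Sinclair [16] proved that nearest neighbor random walk on these points is rapidly mixing for every fixed $d$. This gave a fully-polynomial randomized approximation scheme (fpras) for counting them. Dyer [5] later obtained an fpras by dynamic programming.

The geometric idea behind [16] is that a few hyperplanes should not be able to create a bottleneck. It is established there under two restrictions. The normals of the hyperplanes must lie in one orthant, and the object being cut must be the cube, whose coordinates can be changed in any order. In this paper we show that the idea holds well beyond both restrictions.

Consider the signs first. With arbitrary signs, two hyperplanes can disconnect the 0-1 points [16], and even finding such a point is the subset sum problem. We show that the bottlenecks disappear if we walk on the *vertices* of $P$, each of which has at most $d$ fractional coordinates. Let $\Delta=n^{O(d)}$ be an upper bound on the degrees in the vertex-edge graph. From the current vertex,

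1. move to each adjacent vertex with probability $1/2\Delta$;
2. with the remaining probability, do nothing.

We prove that this walk mixes in time $n^{O(d)}$ for every $A$ and $b$, with no non-degeneracy assumption (Theorem 4.2). For fixed $d$ and rational data we obtain an fpras for the number of vertices, which is #P-hard to compute even for $d=1$.

The theorem holds for any section of a product of simplices by $d$ equations. The closest earlier result is that of Cryan, Dyer, Müller and Stougie [4], who adapted [16] to transportation polytopes with $m$ sources and $n$ destinations and obtained a mixing time of $n^{O(m^2)}$. In that special case our bound is $(mn)^{O(m)}$.

Next we replace the cube by the set of matchings of a graph with $n$ edges. Jerrum and Sinclair [12] showed that matchings can be sampled by a local random walk. We prove that the walk which adds or deletes one edge mixes in time $n^{O(d)}$ after any $d$ knapsack constraints with non-negative real weights are imposed. A linear exponent is necessary already for the cube [16].

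This is a case of Theorem 5.2, which treats independent sets in the graphs of bounded bipartite pathwidth introduced in [6]. That theorem allows an arbitrary convex potential of $d$ linear statistics. Its bound on the relaxation time is polynomial, for fixed $d$, provided that setting one coordinate to zero never lowers the weight by more than a polynomial factor. As a consequence we can sample and approximately count matchings with prescribed numbers of edges in each of $d$ colors, if some matching exceeds all the prescribed numbers by a fixed factor (Theorem 5.3).

Both results are proved with canonical paths. To pass from $X$ to $Y$, Morris and Sinclair process $X\oplus Y$ in an order that is nearly uniform and keeps the partial sums of the weights under control. Such an order is of no use for matchings. There $X\oplus Y$ may be one long alternating cycle, and every place at which the cycle is broken costs a factor of about $n$ in congestion. We therefore keep a fixed order and think of $X\oplus Y$ as a necklace. The processed part will always consist of a few intervals of the necklace, and the intervals may shrink as well as grow. Our main tool, Theorem 3.2, says that $d+3$ intervals suffice to keep the weight exactly on the segment between the weights of $X$ and $Y$.

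For $d=1$, a statement of this kind follows from the mountain climbing lemma [21]. Bhatnagar, Randall, Vazirani and Vigoda [3] used that lemma to build backtracking paths for matchings with two edge colors, and it also appears in [2, 7]. A different higher-dimensional extension, for functions on a sphere, is given in [18].

For general $d$, the individual sets that we need are known to exist. Stromquist and Woodall [20] showed by repeated halving that any given fraction of $d$ measures can be cut off with about $d$ intervals. Cutting alternating cycles in a few places to meet budgets is also familiar in optimization [9]. What a canonical path requires is a *connected family* of such sets. We obtain one by halving an entire path at once, using a parametrized Borsuk-Ulam theorem.

We have not optimized the exponents. For the cube with one knapsack constraint, the bound $O(n^{9/2+\epsilon})$ of [16] is better than ours. For $d$ constraints, the exponent in [16] grows at least exponentially with $d$.

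Section 2 recalls the canonical path bound, and section 3 proves the necklace theorem. Section 4 applies it to polytopes, and section 5 to matchings and independent sets. The topological lemma is proved in the Appendix.

## 2 The mixing time and canonical paths

All our chains have the following form. Let $\Gamma$ be a connected graph on a finite set $\Omega$, with degrees at most $\Delta$, and let $\mu$ be a positive probability distribution on $\Omega$. From $U$ the chain moves to each neighbor $U^*$ with probability

$$\frac1{2\Delta}\min\Big\{1,\frac{\mu(U^*)}{\mu(U)}\Big\},$$

and otherwise stays at $U$. It is reversible with respect to $\mu$, and its eigenvalues are non-negative.

Let $\tau_{\rm rel}$ be the reciprocal of the spectral gap. Let $\tau_X(\epsilon)$ be the time needed, starting from $X$, to come within variation distance $\epsilon$ of $\mu$. The *mixing time* is $\tau_{\rm mix}=\max_X\tau_X(1/4)$.

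Suppose that we choose a path $\gamma_{XY}$ in $\Gamma$ for each ordered pair of distinct states. Let $\mathcal L$ be the greatest length of these paths, and put

$$\mathcal C=\max_{U\in\Omega}\ \frac1{\mu(U)}\sum_{X,Y:\ U\in\gamma_{XY}}\mu(X)\mu(Y).$$

**Theorem 2.1** [19] *We have $\tau_{\rm rel}\le2\Delta\,\mathcal C\mathcal L$ and $\tau_X(\epsilon)\le\big\lceil\tau_{\rm rel}\ln\frac1{\epsilon\mu(X)}\big\rceil$.*

The first bound is stated in [19] in terms of the load on edges. Our form follows because the edge $UU^*$ has capacity $\min\{\mu(U),\mu(U^*)\}/2\Delta$, and its load is at most that of its lighter endpoint. Erasing loops increases neither $\mathcal C$ nor $\mathcal L$, so it is enough to construct walks.

## 3 Balanced necklace paths

Let $w_1,\dots,w_m\in\mathbf R^d$ be arbitrary, with sum $W$. We picture the interval $[0,m]$ as a necklace whose $i$th bead $[i-1,i]$ carries the weight $w_i$, spread uniformly. For a finite union of intervals $S\subseteq[0,m]$, write

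$$t_i(S)=|S\cap[i-1,i]|,\qquad w(S)=\sum_{i=1}^m t_i(S)\,w_i,$$

where $|\cdot|$ denotes length. We identify sets that differ in finitely many points, and we use the metric $|S\oplus S'|$.

**Definition 3.1** *A set $S$ is* balanced *if $w(S)=\theta W$ for some $\theta\in[0,1]$. A* balanced $k$-path *is a continuous family of lists*

$$0\le\xi_1(s)\le\dots\le\xi_{2k}(s)\le m\qquad(0\le s\le1)$$

*such that the sets $S(\xi(s))=\bigcup_{j=1}^k[\xi_{2j-1}(s),\xi_{2j}(s)]$ are all balanced, the first is empty, and the last is $[0,m]$.*

A balanced $m$-path always exists, since we can take the first fraction $s$ of every bead. The result of this section is that the number of intervals need not depend on $m$.

**Theorem 3.2** *Every sequence of vectors in $\mathbf R^d$ has a balanced $(d+3)$-path.*

We need two lemmas. The first is a known parametrized form of the Borsuk-Ulam theorem (see [17]); a proof is included in the Appendix.

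**Lemma 3.3** *Let $F:[0,1]\times\mathbb S^r\to\mathbf R^r$ be continuous, with $F(s,-y)=-F(s,y)$. Then $F^{-1}(0)$ contains a compact connected set that meets both $\{0\}\times\mathbb S^r$ and $\{1\}\times\mathbb S^r$.*

For the second lemma, let $\Xi_k$ be the simplex of all sorted lists of $2k$ points of $[0,m]$. Given integers $1\le c_1\le\dots\le c_{2k}\le m$, the *cell* $c$ consists of the lists $\xi\in\Xi_k$ with $\xi_j\in[c_j-1,c_j]$ for all $j$. The cells cover $\Xi_k$. On each cell, every $t_i(S(\xi))$ is an affine function of $\xi$, so the lists in the cell that represent balanced sets form a compact convex set.

The set $\mathcal B_k$ of all lists representing balanced sets is thus a finite union of compact convex sets. In particular, its connected components are path connected.

**Lemma 3.4** *Let $\mathcal K$ be a compact connected family of balanced sets, each a union of at most $k$ intervals. If $\mathcal K$ contains $\emptyset$ and $[0,m]$, then there is a balanced $k$-path.*

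**Proof:** A point $x$ that is not in the list $\xi$ belongs to $S(\xi)$ exactly when an odd number of the $\xi_j$ lie below it. Suppose $S$ has $a$ maximal intervals. The lists representing $S$ are then obtained by sorting its $2a$ endpoints together with $k-a$ arbitrary doubled points. They form a continuous image of $[0,m]^{k-a}$, and hence a connected set.

The preimage of $\mathcal K$ in $\Xi_k$ is compact. If it were the union of two disjoint non-empty closed sets, each fiber would lie in one of them, and their images would disconnect $\mathcal K$. So the preimage is connected. It therefore lies in a single component of $\mathcal B_k$, and that component is path connected. $\square$

**Proof of Theorem 3.2:** We show that a balanced $k$-path $\xi(s)$ yields a balanced $k'$-path, where

$$k'=\Big\lfloor\frac{k+d+1}2\Big\rfloor+1. \tag{1}$$

Since $k'<k$ whenever $k\ge d+4$, the theorem follows by starting from $k=m$. (A path with fewer than $d+3$ intervals can be padded with empty ones.)

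The plan is to split each set $S_s=S(\xi(s))$ into two halves of equal weight, in such a way that the endpoints of $S_s$ are also shared equally. To measure endpoints, we insert a *marker* of unit length at each of them. This gives a longer necklace $[0,M]$, with $M=m+2k$, in which the $j$th marker occupies

$$J_j(s)=[\xi_j(s)+j-1,\ \xi_j(s)+j].$$

Let $\rho_s:[0,M]\to[0,m]$ be the map that collapses the markers. A point $x$ that is not in the list has the unique preimage $u_s(x)=x+\#\{j:\xi_j(s)<x\}$.

We use the standard parametrization of splittings by a sphere [1, 11]. For $y=(y_0,\dots,y_{d+1})\in\mathbb S^{d+1}$, make $d+1$ cuts that divide $[0,M]$ into consecutive pieces of lengths $My_0^2,\dots,My_{d+1}^2$. Let $\sigma_y$ be equal to the sign of $y_l$ on the $l$th piece. Define

$$H^\pm(s,y)=\{x\in S_s:\sigma_y(u_s(x))=\pm1\},$$

$$F(s,y)=\Big(w(H^+)-w(H^-),\ \sum_{j=1}^{2k}\int_{J_j(s)}\sigma_y\Big)\in\mathbf R^{d+1}.$$

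Suppose $(s',y')\to(s,y)$. For all but finitely many $x$, the membership of $x$ in $H^\pm(s',y')$ is eventually the same as in $H^\pm(s,y)$. The same is true of the integrands in the last coordinate of $F$. By dominated convergence, $H^\pm$ and $F$ are continuous. Also $F$ is odd in $y$. Lemma 3.3 therefore gives a compact connected set $C\subseteq F^{-1}(0)$ that meets both $s=0$ and $s=1$.

Fix $(s,y)\in C$. Both $H^+$ and $H^-$ have weight $w(S_s)/2$, so both are balanced. The positive part of the markers has total length $k$, so at most $k$ markers are entirely positive. We claim that $H^+$ has at most $k+d+1$ endpoints.

At most $d+1$ endpoints are images of cuts under $\rho_s$. Let $x$ be any other endpoint of $H^+$. The closed interval $\rho_s^{-1}(x)$ contains no cut, so $\sigma_y$ is constant on a neighborhood of it in $[0,M]$. The constant must be $+1$, since otherwise $H^+$ would miss a neighborhood of $x$. Hence $H^+$ agrees with $S_s$ near $x$. It follows that $x=\xi_j(s)$ for some $j$, and that the marker $J_j(s)$ is entirely positive. Different endpoints give different markers, which proves the claim. The same argument applies to $H^-$.

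Thus $H^+$ and $H^-$ each consist of at most $k'-1$ intervals. The complement of $H^-$ consists of at most $k'$ intervals, and it is balanced because its weight is $W-w(H^-)$. Now consider the two compact connected families

$$\mathcal K_1=\{H^+(s,y):(s,y)\in C\},\qquad \mathcal K_2=\{[0,m]\setminus H^-(s,y):(s,y)\in C\}.$$

At a point of $C$ with $s=0$, both halves are empty. So $\emptyset\in\mathcal K_1$ and $[0,m]\in\mathcal K_2$. At a point of $C$ with $s=1$, the halves are complementary, so $\mathcal K_1$ and $\mathcal K_2$ have a common member. Their union is therefore connected, and Lemma 3.4 gives a balanced $k'$-path. $\square$

**Remark:** The number of intervals is optimal up to an additive constant. For $d\ge3$, take the weights $e_1,e_d,e_2,e_d,\dots,e_d,e_{d-1}$, where the $e_j$ are the unit vectors. A balanced path must pass through a set of weight $W/d$. This set meets each of the beads $e_1,\dots,e_{d-1}$ in positive length, but it contains none of the separating beads entirely. So it has at least $d-1$ intervals. $\square$

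From now on we set $k=d+3$. The applications use a discrete form of the theorem. For a cell $c$, put

$$E(c)=\{c_1,\dots,c_{2k}\},\qquad T(c)=\big\{i\in\{1,\dots,m\}\setminus E(c):\ \#\{j:c_j<i\}\text{ is odd}\big\}.$$

We say that $t\in[0,1]^m$ has *type* $c$ if $t_i=1$ for $i\in T(c)$ and $t_i=0$ for $i\notin T(c)\cup E(c)$.

**Corollary 3.5** *There are cells $c^1,\dots,c^L$, with $L\le m^{2k}$, and vectors $t^0=\mathbf 0,t^1,\dots,t^L=\mathbf 1$ in $[0,1]^m$ such that:*

*(i) each sum $\sum_it^l_iw_i$ lies on the segment from $0$ to $W$;*

*(ii) for $1\le l\le L$, both $t^{l-1}$ and $t^l$ have type $c^l$.*

**Proof:** Consider the intersection graph of the compact sets $\mathcal B_k\cap c$. By Theorem 3.2, this graph has a simple path $c^1,\dots,c^L$ from a cell containing a list for $\emptyset$ to a cell containing a list for $[0,m]$. Take these two lists, together with one list from each consecutive intersection, and let the $t^l$ be the corresponding vectors $t(S(\xi))$. If $\xi$ lies in the cell $c$, then $t(S(\xi))$ has type $c$. $\square$

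## 4 Hyperplanes of arbitrary sign

Let $B_1,\dots,B_n$ be a partition of $\{1,\dots,N\}$ into *blocks*, where $N\ge2$, and let $A$ be a real $d\times N$ matrix. We consider a non-empty polytope of the form

$$P=\Big\{x\in\mathbf R^N:\ x\ge0,\ \ \sum_{e\in B_i}x_e=1\ \ (1\le i\le n),\ \ Ax=b\Big\}. \tag{2}$$

Blocks of size two give sections of a cube. The polytope of the Introduction is affinely isomorphic to such a section, with $N=2(n+d)$: the slack of each inequality ranges over a bounded interval, which supplies one more block. A transportation polytope with $m$ sources takes the form (2), with $d=m$, once its columns are scaled to have sum one.

Let $\Omega$ be the vertex set of $P$, and let $\Gamma$ be its vertex-edge graph. For $F\subseteq\{1,\dots,N\}$, let $P_F$ be the face of $P$ consisting of the points with support in $F$. We use three elementary facts.

* A vertex is determined by its support, which meets every block and has at most $n+d$ elements.
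* Every edge is a face $P_F$ with $|F|\le n+d+1$. Hence the degrees in $\Gamma$ are at most $\Delta=(N+1)^{d+1}$.
* If $P_F\neq\emptyset$ and $|F|\le n+s$, then $P_F$ has at most $4^s$ vertices. Indeed, the blocks that meet $F$ more than once contain at most $2s$ elements of $F$, and all other elements of $F$ lie in the support of every point of $P_F$.

We study the chain of section 2 on $\Gamma$, with this $\Delta$ and with $\mu$ uniform.

**Lemma 4.1** *There is a choice of paths in $\Gamma$ with $\mathcal C=N^{O(d)}$ and $\mathcal L=N^{O(d)}$.*

**Proof:** Let $x,y$ be distinct vertices, and let $X_i,Y_i$ be their supports in the block $B_i$. We use one bead for each block, with weight

$$w_i=\sum_{e\in B_i}(y_e-x_e)A_e,$$

where $A_e$ is a column of $A$. Then $W=A(y-x)=0$. Apply Corollary 3.5, and define $z^l$ and $\bar z^l$ by

$$z^l_e=(1-t^l_i)\,x_e+t^l_i\,y_e\quad(e\in B_i),\qquad \bar z^l=x+y-z^l.$$

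By property (i), $Az^l=A\bar z^l=b$. So both points lie in $P$.

For a cell $c$, define sets $F(c)$ and $\bar F(c)$ block by block:

$$\big(F(c)\cap B_i,\ \bar F(c)\cap B_i\big)=\begin{cases}(Y_i,\ X_i)&\text{if }i\in T(c);\\ (X_i\cup Y_i,\ X_i\cup Y_i)&\text{if }i\in E(c);\\ (X_i,\ Y_i)&\text{otherwise.}\end{cases}$$

Both sets have at most $n+s$ elements, where $s=2d+2k$. By property (ii), the face $P_{F(c^l)}$ contains $z^{l-1}$ and $z^l$, and the face $P_{\bar F(c^l)}$ contains $\bar z^l$.

It follows that consecutive faces in the sequence $P_{F(c^1)},\dots,P_{F(c^L)}$ intersect. Their intersection is a face of $P$, so they share a vertex. The first face contains $x$, the last contains $y$, and the graph of each face is a connected subgraph of $\Gamma$. We can therefore choose $\gamma_{xy}$ inside these faces, and $\mathcal L\le4^sn^{2k}$.

Now fix a vertex $u$, and suppose $u\in\gamma_{xy}$. Then $u\in P_{F(c)}$ for one of the cells $c$ of this path. As an encoding, take any vertex $\bar u$ of the non-empty face $P_{\bar F(c)}$. We count the pairs $(x,y)$ that can give a particular $\bar u$.

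There are at most $n^{2k}$ choices for $c$. The sets $F(c)$ and $\bar F(c)$ are obtained from the supports of $u$ and $\bar u$ by adding at most $s$ elements to each, which gives at most $(N+1)^{2s}$ choices. These data determine $X_i$ and $Y_i$ for every $i\notin E(c)$. The remaining blocks contain at most $2k+s$ elements of $F(c)$, so there are at most $4^{2k+s}$ ways to complete the two supports. Since the supports determine $x$ and $y$, the number of paths through $u$ is at most

$$n^{2k}(N+1)^{2s}4^{2k+s}\,|\Omega|.$$

As $k$ and $s$ are $O(d)$, this proves the lemma. $\square$

We can now state the main result of this section. The implied constants are absolute.

**Theorem 4.2** *Let $P$ be any non-empty polytope of the form (2), with $d\ge1$.*

*(a) Every set $S$ of at most half the vertices of $P$ has at least $N^{-O(d)}|S|$ neighbors outside $S$.*

*(b) The random walk on the vertices of $P$ has mixing time $N^{O(d)}$.*

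*(c) For fixed $d$ and rational $A$ and $b$, there is an fpras for the number of vertices of $P$.*

**Proof:** At least $|S||\Omega|/2$ paths go from $S$ to its complement. Each passes through an outside neighbor of $S$, and each vertex lies on at most $\mathcal C|\Omega|$ paths. This gives (a). Part (b) follows from Theorem 2.1, since $|\Omega|\le2^N$.

For (c), an initial vertex can be found by linear programming. The neighbors of a vertex can be listed by examining the at most $\Delta$ faces obtained by adding up to $d+1$ elements to its support. So we can sample vertices almost uniformly in polynomial time.

It remains to reduce counting to sampling, as in [13]. Let $n'$ be the number of blocks with more than one element. If $n'\le2d$, we enumerate all $N^{O(d)}$ possible supports. Otherwise, every vertex has a coordinate equal to 1 in more than half of these $n'$ blocks. Hence, for some element $e$ of such a block, a fraction at least $1/2N$ of the vertices have $x_e=1$.

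By sampling, we find an element for which this fraction is at least $1/4N$, and we estimate the fraction to small relative error. The vertices with $x_e=1$ are exactly the vertices of a face of $P$. This face is again of the form (2), with $n'$ smaller by one. We recurse at most $n$ times and divide by the estimated fractions. $\square$

**Remark:** Exact counting is #P-hard for $d=1$. Let $a$ be a positive integer vector and $b$ a positive integer. Consider the section of $[0,1]^{n+1}$ by the hyperplane $a\cdot x+(b+1)x_0=b+\frac12$. Its vertices with $x_0>0$ correspond to the 0-1 solutions of $a\cdot x\le b$. Its other vertices are those of the section of $[0,1]^n$ by $a\cdot x=b+\frac12$. So the number of knapsack solutions is a difference of two vertex counts. $\square$

## 5 Matchings and independent sets

### 5.1 The paths

Let $G$ be a graph on $\{1,\dots,n\}$. Its *bipartite pathwidth* [6] is the largest pathwidth of an induced bipartite subgraph. An edgeless graph has bipartite pathwidth 0, and its independent sets form the cube. A claw-free graph has bipartite pathwidth at most 2, because its induced bipartite subgraphs consist of paths and cycles. This includes line graphs, whose independent sets are matchings.

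We use one fact about pathwidth [14]. A graph of pathwidth at most $p$ has an ordering $v_1,\dots,v_m$ of its vertices such that, for every $i$, at most $p$ of $v_1,\dots,v_i$ have a neighbor among $v_{i+1},\dots,v_m$.

**Definition 5.1** *A* convex weight of rank $d$ *is a function on $[0,1]^n$ of the form*

$$g(x)=\exp\big(h\cdot x-V(Ax)\big),$$

*where $h\in\mathbf R^n$, $A$ is a real $d\times n$ matrix, and $V:\mathbf R^d\to\mathbf R\cup\{+\infty\}$ is convex with $V(0)<\infty$. For $\Lambda\ge1$, the weight is* $\Lambda$-stable *if $g(x')\ge g(x)/\Lambda$ whenever $x'$ is obtained from $x\in[0,1]^n$ by setting one coordinate to zero.*

Here are two examples.

* *Knapsack constraints.* Let $A$ and $b$ be non-negative. Let $V(u)$ be 0 for $u\le b$ and $+\infty$ otherwise, and let $h_i=\ln\lambda_i$. This weight is $\Lambda$-stable with $\Lambda=\max\{1,\lambda_1,\dots,\lambda_n\}$.
* *Soft constraints of arbitrary sign.* Let $A$ be arbitrary, let $K\subseteq\mathbf R^d$ be a convex set that meets the range of $A$, and let $\beta>0$. Take $h=0$ and $V(u)=\beta\inf\{\|v\|_1:u+Av\in K\}$. This weight penalizes the $\ell_1$ distance to $\{x:Ax\in K\}$, and it is $e^\beta$-stable.

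We identify sets with their indicator vectors. Let $\Omega$ be the family of independent sets $X$ with $g(X)>0$, and let $\mu$ be proportional to $g$ on $\Omega$. Stability implies that $\Omega$ is closed under taking subsets. We study the chain of section 2 in which two states are adjacent if they differ in one element, with $\Delta=n$.

**Theorem 5.2** *Let $G$ have bipartite pathwidth at most $p$, and let $g$ be a $\Lambda$-stable convex weight of rank $d\ge1$. Then*

$$\tau_{\rm rel}\le(3n\Lambda)^{10(d+3)(p+1)}.$$

*In particular, for any graph with $n\ge2$ edges and any $d$ non-negative knapsack constraints, the add/delete walk on the feasible matchings, with $\mu$ uniform, has mixing time $n^{O(d)}$.*

**Proof:** Let $X,Y\in\Omega$ be distinct, and let $D=X\oplus Y$. The graph $G[D]$ is bipartite, so it has an ordering $v_1,\dots,v_m$ as above. We choose this ordering as a function of $D$ alone.

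Put $\eta_i=1$ if $v_i\in Y$ and $\eta_i=-1$ if $v_i\in X$. Apply Corollary 3.5 to the weights $w_i=\eta_iA_{v_i}$, whose sum is $AY-AX$. Define points of $[0,1]^n$ by

$$z^l=X+\sum_{i=1}^m t_i^l\,\eta_i\,e_{v_i},\qquad\bar z^l=X+Y-z^l.$$

By property (i), there is a $\theta\in[0,1]$ with $Az^l=(1-\theta)AX+\theta AY$, and then $A\bar z^l=\theta AX+(1-\theta)AY$. The convexity of $V$ gives

$$g(z^l)\,g(\bar z^l)\ge g(X)\,g(Y). \tag{3}$$

Next we round these points to independent sets, by deleting a few vertices in the manner of [6]. For a cell $c$, let $\widehat T(c)=\{v_i:i\in T(c)\}$. Let $R(c)$ consist of the vertices $v_{c_j}$, together with every $v_i$ such that, for some $j$, we have $i<c_j$ and $v_i$ has a neighbor $v_{i'}$ with $i'>c_j$. By the choice of ordering,

$$|R(c)|\le r:=2k(p+1).$$

Define

$$Z(c)=(X\oplus\widehat T(c))\setminus R(c),\qquad\bar Z(c)=(Y\oplus\widehat T(c))\setminus R(c).$$

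Both sets are independent. To see this, note that a vertex of $X\cap Y$ has no neighbor in $X\cup Y$. So an edge inside $Z(c)$ or $\bar Z(c)$ would have both ends in $D$, with exactly one end in $\widehat T(c)$. Neither end has its index in $E(c)$, so some $c_j$ would lie strictly between the two indices. The earlier end would then belong to $R(c)$, which is impossible.

If $t^l$ has type $c$, then $Z(c)$ and $\bar Z(c)$ are obtained from $z^l$ and $\bar z^l$ by setting the coordinates in $R(c)$ to zero.

We can now describe the path. Put $Z_l=Z(c^l)$ and $R_l=R(c^l)$ for $1\le l\le L$. Put $Z_0=X$, $Z_{L+1}=Y$ and $R_0=R_{L+1}=\emptyset$. For $0\le l\le L$, we go from $Z_l$ to $Z_{l+1}$ in two stages:

1. delete the elements of $Z_l\setminus Z_{l+1}$ one at a time;
2. add the elements of $Z_{l+1}\setminus Z_l$ one at a time.

Every set $U$ on this segment is contained in $Z_l$ or $Z_{l+1}$, and so is independent. By property (ii), it is obtained from $z^l$ by setting to zero some of the coordinates in $Q=R_l\cup R_{l+1}$. Hence $g(U)\ge\Lambda^{-2r}g(z^l)$, which is positive by (3), and the path stays in $\Omega$. Each segment has at most $2r$ steps, so $\mathcal L\le4rn^{2k}$.

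To bound $\mathcal C$, let $U$ lie on the $l$th segment. Let $c=c^l$, or $c=c^1$ if $l=0$, and take $\bar U=\bar Z(c)$ as the encoding. Stability gives $g(\bar U)\ge\Lambda^{-r}g(\bar z^l)$. So $\bar U\in\Omega$, and (3) yields

$$\mu(X)\mu(Y)\le\Lambda^{3r}\mu(U)\mu(\bar U). \tag{4}$$

We claim that $(X,Y)$ is determined by $U$, $\bar U$, $c$ and the two sets $X\cap Q$ and $Y\cap Q$. These last two sets partition $Q$, because $Q\subseteq D$. Outside $Q$, the set $U$ agrees with $X\oplus\widehat T(c)$, and $\bar U$ agrees with $Y\oplus\widehat T(c)$. Hence $D=Q\cup(U\oplus\bar U)$. From $D$ we recover the ordering, from the ordering and $c$ we recover $\widehat T(c)$, and this gives $X$ and $Y$ outside $Q$.

There are at most $n^{2k}$ choices for $c$, and at most $(2n+1)^{2r}$ choices for $(X\cap Q,\,Y\cap Q)$. Summing (4) over these choices and over $\bar U$, we find that

$$\mathcal C\le\Lambda^{3r}(2n+1)^{2r}n^{2k}.$$

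Since $r\ge2k\ge8$, Theorem 2.1 now gives

$$\tau_{\rm rel}\le8rn\,\Lambda^{3r}(2n+1)^{2r}n^{4k}\le(3n\Lambda)^{5r},$$

as required. For the last statement of the theorem, take $p=2$ and $\Lambda=1$, and use $|\Omega|\le2^n$. $\square$

**Remark:** Stability implies that $\mu(\emptyset)\ge(1+\Lambda)^{-n}$. So for fixed $p$ and $d$, the chain started from the empty set converges in time polynomial in $n$, $\Lambda$ and $\ln\epsilon^{-1}$, however small the weights of other states may be. $\square$

### 5.2 Prescribed color counts

Suppose that the $n$ edges of a graph are colored with $d$ colors. Let $\chi(X)\in\mathbf Z^d$ record how many edges of each color the matching $X$ contains. We wish to sample the matchings with $\chi(X)=q$. Two colors were studied in [3]. In full generality the problem includes counting the perfect matchings with a given number of red edges, which we do not resolve. We can handle any fixed number of colors when the quotas leave some room.

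**Theorem 5.3** *Fix $d$ and $\delta>0$. For instances in which some matching $Y$ has $\chi(Y)\ge(1+\delta)q$, there are a polynomial time almost uniform sampler and an fpras for the matchings with $\chi(X)=q$.*

**Proof:** Let $\mathcal N(a)$ be the number of matchings with $\chi=a$. We first show that, for some constant $\kappa=\kappa(d,\delta)$,

$$\mathcal N(a)\le(n+1)^\kappa\,\mathcal N(a+e_j)\qquad\text{whenever }a+e_j\le q. \tag{5}$$

Let $\chi(X)=a$, and put $K=1+\lceil1/\delta\rceil$. Traverse each path or cycle of $X\oplus Y$ and, separately for each color, delete every $K$th $Y$-edge of that color. The remaining matching $Y'$ has $\chi(Y')\ge(1-1/K)\chi(Y)\ge q$. Each component of $X\oplus Y'$ has at most $2K$ edges of $Y'$ of each color, and so at most $B=4dK+1$ edges in all.

Switching one component changes $\chi(X)$ by an integer vector of sup norm at most $B$. These vectors sum to $\chi(Y')-a\ge e_j$. Adjoin negative unit vectors, including one distinguished copy of $-e_j$, so that the total becomes zero. Choose a smallest zero-sum subfamily that contains the distinguished vector. It has no proper non-empty zero-sum subfamily, since either that subfamily or its complement would be a smaller choice.

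We bound its size by the pigeonhole argument used in [8]. By the Steinitz lemma [10], vectors in $\mathbf R^d$ of norm at most $B$ that sum to zero can be ordered so that all partial sums have norm at most $dB$. In our subfamily these partial sums are distinct, so it has at most $(2dB+1)^d$ members.

Switch the components that occur in the subfamily, and delete one edge of the appropriate color for each of its undistinguished negative unit vectors. The result is a matching with $\chi=a+e_j$ that differs from $X$ in at most $\kappa=B(2dB+1)^d$ edges. At most $(n+1)^\kappa$ sets lie within this distance of a given matching, which proves (5).

Now apply Theorem 5.2 to the weight $\lambda^{|X|}$, with $\lambda=2(n+1)^\kappa$, under the constraints $\chi(X)\le q$. By (5), the event $\chi=a$ has at most $2^{-\|q-a\|_1}$ times the probability of the event $\chi=q$. Hence $\chi=q$ has probability at least $2^{-d}$, and rejection gives the sampler.

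If $q_j>0$, deleting an edge of color $j$ shows that $\mathcal N(q)\le n\,\mathcal N(q-e_j)$. So the event $\chi=q-e_j$ has probability at least $2^{-d}/(n\lambda)$, and the ratio $\mathcal N(q)/\mathcal N(q-e_j)$ can be estimated in polynomial time. Smaller quotas also satisfy the hypothesis of the theorem. Multiplying at most $n$ such ratios, down to $\mathcal N(0)=1$, gives the fpras. $\square$

## Appendix

### A.1 Appendix for section 3

The following argument is the usual homotopy proof of the Borsuk-Ulam theorem (see [15]), with the connecting arc retained.

**Proof of Lemma 3.3:** Call a smooth map $G:[0,1]\times\mathbb S^r\to\mathbf R^r$ *regular* if it is odd in $y$, and if $0$ is a regular value both of $G$ and of its restrictions to the two ends.

For $y\ne0$, the map $M\mapsto My$ from $r\times(r+1)$ matrices to $\mathbf R^r$ is onto. So if $G$ is smooth and odd, then $G(s,y)+My$ is regular for almost every $M$, by the parametric transversality theorem. Smoothing $F$ and taking the odd part, we conclude that $F$ is a uniform limit of regular maps.

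Let $G$ be regular. After identifying $y$ with $-y$, its zero set is a compact one-dimensional manifold whose boundary consists of the zeros at the two ends. Thus the numbers of antipodal pairs of zeros at $s=0$ and at $s=1$ have the same parity.

This parity is odd. To see this, let $\pi(y)=(y_1,\dots,y_r)$ for $y=(y_0,\dots,y_r)$, and consider the homotopy

$$(1-s)\,G(0,y)+s\,\pi(y)+s(1-s)My.$$

It is regular for almost every $M$, and $\pi$ has exactly one pair of zeros.

An arc with both endpoints at $s=0$ accounts for two of the pairs there. Since the number of pairs is odd, some arc runs from $s=0$ to $s=1$. It lifts to an arc of zeros of $G$ in $[0,1]\times\mathbb S^r$.

Finally, choose such an arc for each member of a sequence of regular maps converging uniformly to $F$. A subsequence of the arcs converges in the Hausdorff metric. The limit is compact and connected, it meets both ends, and $F$ vanishes on it. $\square$
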